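\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Density constraints for an arbitrary reference measure]{On uniqueness in the Kantorovich problem with two marginals and density constraints for an arbitrary reference measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
We consider the Kantorovich problem with two marginals in which the density of a plan with respect to a probability measure $\eta$ is bounded by an integrable function $\Phi$. The cost $h$ is measurable and bounded from below, and the optimal value is finite. Popova proved that the optimal plan is unique if $\eta$ is a product of non-atomic measures on Souslin spaces and $h$ agrees with no sum $u(x)+v(y)$ of measurable functions on a set of positive measure. We prove this for every $\eta$ on a product of arbitrary measurable spaces, under the same condition on $h$. Without this condition, we construct bounded potentials which are strictly complementary outside a set of arbitrarily small measure, and we bound the diameter of the set of optimal plans. With three marginals the uniqueness theorem fails for a suitable $\eta$.

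\section{Introduction}

Let $\mu$ and $\nu$ be probability measures on measurable spaces $X$ and $Y$, and let $h$ be a measurable function on $X\times Y$, bounded from below. The Kantorovich problem asks for the minimum of
$$
I_h(\sigma)=\int_{X\times Y}h\,d\sigma
$$
over the set $\Pi(\mu,\nu)$ of nonnegative measures with marginals $\mu$ and $\nu$ (see \cite{RR}). In the version with density constraints one also fixes a reference probability measure $\eta$ on $X\times Y$ and a nonnegative function $\Phi\in L^1(\eta)$, and admits only plans with $d\sigma/d\eta\le\Phi$. We always assume that some such plan has finite cost, since otherwise all of them are optimal.

Korman and McCann \cite{KM1}, \cite{KM2} studied densities with respect to Lebesgue measure and bounded costs which, outside a closed null set, are $C^2$ with a nonsingular matrix of mixed derivatives. They showed that the optimal plan is unique and that its density is $I_W\Phi$ for some set $W$. The duality formula is due to Levin (see \cite[Theorem 4.6.14]{RR} and \cite{KMS1}). Korman, McCann and Seis \cite{KMS2} obtained optimal potentials under assumptions of compactness, continuity, positivity and strict feasibility. Existence of an optimal plan is known for an arbitrary $\eta$ (see \cite{D}, \cite{BDM}).

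The most general uniqueness theorem known to us is that of Popova \cite[Theorem 2.2]{P}. It requires of the cost only \emph{non-degeneracy}: $h$ agrees with no sum $u(x)+v(y)$ of universally measurable functions on a set of positive measure. However, $\eta$ has to be a product of non-atomic measures on Souslin spaces. The product structure is essential to the proof, which moves mass between translates of a small set placed along a finite cycle. The recent uniqueness results of \cite{MT} concern finitely many linear constraints and do not cover bounds on densities.

We remove all assumptions on $\eta$, $X$ and $Y$ from Popova's theorem and keep her condition on the cost (Theorem \ref{th_unique}). This follows from a statement which also covers degenerate costs (Theorem \ref{th_structure}). Consider the set where all optimal plans saturate the constraint, the set where they all vanish, and the remaining set. Outside a set of arbitrarily small measure, these are exactly $\{h<u+v\}$, $\{h>u+v\}$ and $\{h=u+v\}$ for some bounded measurable $u$ and $v$. This is a counterpart of the strict complementarity theorem of Goldman and Tucker \cite{GT}, and it holds even when optimal potentials do not exist.

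As a consequence we get a bound for the diameter of the set of optimal plans. If $\eta$ admits at least one non-degenerate cost, the bound equals the supremum of the diameters over marginals of arbitrary mass (Theorem \ref{th_diam}). For a non-degenerate cost and $\eta$ absolutely continuous with respect to a product measure, we also characterize the optimal sets $W$ (Theorem \ref{th_W}). This gives a measure-theoretic answer to a question raised in \cite{P}. Related descriptions of sets determined by their marginals alone, with no cost present, are due to Kemperman \cite{Kem} and Kellerer \cite{Kel}.

The difficulty with a general $\eta$ is the following. Convex duality shows only that $h$ is a \emph{limit} of sums on the set where an optimal density lies strictly between $0$ and $\Phi$. For singular $\eta$ such a limit need not be a sum of measurable functions (see \cite{RT}). It is a sum of possibly non-measurable functions (see \cite{BL}), but excluding these is a much stronger hypothesis. In Example \ref{ex_acyclic} no cost satisfies it, while our theorem applies to $(x-y)^2$. We prove instead that a limit of sums equals a measurable sum outside a small set (Proposition \ref{prop_lusin}). The proof combines the iteration familiar from Alberti's Lusin-type theorem for gradients \cite{A} with the device of a shifted grid (see, e.g., \cite{HM}). It is specific to two marginals, and for three marginals the uniqueness theorem itself is false (Example \ref{ex_three}).

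The theorems are proved in Section 2. Section 3 contains the auxiliary results on non-degeneracy, a description of the measures that admit a non-degenerate cost, and the examples.

\section{Uniqueness and form of optimal solutions for an arbitrary reference measure}

Throughout, $(X,\mathcal A)$ and $(Y,\mathcal B)$ are measurable spaces, $\eta$ is a probability measure on $\mathcal A\otimes\mathcal B$, and $h\colon X\times Y\to\mathbb R$ is measurable and bounded from below. For $0\le\Phi\in L^1(\eta)$ put $\gamma=\Phi\cdot\eta$. We study the problem
\begin{equation}\label{prob}
I_h(\sigma)\to\inf,\qquad \sigma=\rho\cdot\gamma\in\Pi(\mu,\nu),\quad 0\le\rho\le1 .
\end{equation}
Here $\mu$ and $\nu$ may be finite nonnegative measures of any common mass. The pair $(\mu,\nu)$ is called \emph{admissible} if some plan in \eqref{prob} has finite cost. The set of optimal plans is denoted by $\Opt(\mu,\nu)$.

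Let $\cS$ be the space of functions $u(x)+v(y)$ with bounded measurable $u$ and $v$. For a finite nonnegative measure $\tau$ on $X\times Y$ set
$$
D_\tau(h)=\sup_{s\in\cS}\tau(h=s).
$$
We call $h$ \emph{non-degenerate} with respect to $\eta$ if $D_\eta(h)=0$. This is the hypothesis of \cite[Theorem 2.2]{P}. Indeed, universally measurable $u$ and $v$ can be made measurable by a change on null sets of the marginals of $\eta$, and can then be truncated.

A function $\theta\in L^\infty(\eta)$ is called \emph{balanced} if $\theta\cdot\eta$ has zero marginals. We say that $\eta$ \emph{has no extreme part} if for every set $A$ with $\eta(A)>0$ there is a nonzero balanced function vanishing outside $A$. Equivalently, no nonzero restriction $\eta|_A$ is an extreme point of the set of nonnegative measures with the same marginals. By Proposition \ref{prop_universal}, this holds as soon as $\eta$ admits one non-degenerate cost.

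\begin{theorem}{\rm (Uniqueness)}\label{th_unique}
The following conditions are equivalent:
\begin{itemize}
\item[1)] $h$ is non-degenerate with respect to $\eta$;
\item[2)] for every nonnegative $\Phi\in L^1(\eta)$ and every admissible pair of probability measures $(\mu,\nu)$, the problem \eqref{prob} has exactly one optimal solution, and this solution equals $I_W\Phi\cdot\eta$ for some $W\in\mathcal A\otimes\mathcal B$.
\end{itemize}
If $\eta$ has no extreme part, then the uniqueness assertion in 2) alone implies~1).
\end{theorem}

We derive this from the next theorem, in which $h$ may be degenerate. Its proof uses Proposition \ref{prop_lusin}, which is established independently in Section 3.

\begin{theorem}{\rm (Strict complementarity)}\label{th_structure}
Let $(\mu,\nu)$ be admissible. Then there is a measurable partition $X\times Y=W\sqcup F\sqcup Z$ with the following properties.
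\begin{itemize}
\item[(i)] Every optimal plan $\rho\cdot\gamma$ satisfies $\rho=1$ $\gamma$-a.e.\ on $W$ and $\rho=0$ $\gamma$-a.e.\ on $Z$. Some optimal plan satisfies $0<\rho<1$ on $F$.
\item[(ii)] For every $\varepsilon>0$ there are $s\in\cS$ and a set $E$ with $\gamma(E)<\varepsilon$ such that
$$
h<s\ \text{ on } W\setminus E,\qquad h=s\ \text{ on } F\setminus E,\qquad h>s\ \text{ on } Z\setminus E .
$$
\end{itemize}
In particular, $\gamma(F)\le D_\gamma(h)$.
\end{theorem}

\begin{proof}
All integrals in this proof are taken with respect to $\gamma$.

\emph{Step 1. The partition.}
The set $K=\{\rho: 0\le\rho\le1\}$ is convex and weakly compact in $L^2(\gamma)$. So is its subset $K_0$ defined by $\rho\cdot\gamma\in\Pi(\mu,\nu)$. If $c$ is measurable and bounded from below, then
$$
J_c(\rho)=\int c\rho=\sup_n\int\min(c,n)\rho
$$
is weakly lower semicontinuous on $K$. Hence the set $O$ of minimizers of $J_h$ on $K_0$ is nonempty, convex and weakly compact.

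The quantity $\gamma(0<\rho<1)$ attains its maximum on $O$: if $(\rho_j)_{j\ge1}$ is a maximizing sequence, then $\rho_0=\sum_{j\ge1}2^{-j}\rho_j\in O$ is a maximizer. Put
$$
W=\{\rho_0=1\},\qquad F=\{0<\rho_0<1\},\qquad Z=\{\rho_0=0\}.
$$
For $\rho\in O$, the function $(\rho+\rho_0)/2\in O$ lies strictly between $0$ and $1$ on $F\cup\{\rho\ne\rho_0\}$. By maximality, $\rho=\rho_0$ a.e.\ outside $F$. This proves (i).

\emph{Step 2. Approximate potentials.}
We need a form of Levin's duality, and we include its proof. Let $c$ be bounded from below with $J_c(\rho_0)<\infty$, let $V=\min_{K_0}J_c$, and let $\kappa>0$. We claim that for some $s\in\cS$
\begin{equation}\label{gap}
\int\bigl[(c-s)^+\rho_0+(c-s)^-(1-\rho_0)\bigr]\le J_c(\rho_0)-V+\kappa .
\end{equation}

Let $P$ be the orthogonal projection onto the closure $H$ of $\cS$ in $L^2(\gamma)$. Then $K_0=\{\rho\in K:P\rho=P\rho_0\}$. The set
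$$
C=\{(P\rho,t)\in H\times\mathbb R:\ \rho\in K,\ t\ge J_c(\rho)\}
$$
is convex, and it is closed because $K$ is weakly compact and $J_c$ is weakly lower semicontinuous. It does not contain $(P\rho_0,V-\kappa/2)$. So there are $f\in H$ and $\beta\in\mathbb R$ such that
$$
\beta t-\langle f,p\rangle>\beta(V-\kappa/2)-\langle f,P\rho_0\rangle\qquad\forall (p,t)\in C.
$$
Substituting $(P\rho_0,V)\in C$ gives $\beta>0$, so we may take $\beta=1$. Choose $s\in\cS$ with $\int|s-f|\le\kappa/2$. Since $|\rho-\rho_0|\le1$, we get
$$
\int(c-s)\rho\ge V-\kappa-\int s\rho_0\qquad\forall\rho\in K.
$$
For $\rho=I_{\{c<s\}}$ this reads $\int(c-s)^-\le\int s\rho_0-V+\kappa$. Adding $\int(c-s)\rho_0$ to both sides gives \eqref{gap}.

\emph{Step 3. A perturbation of the cost.}
Let $\chi=I_W-I_Z$ and $c_n=h+\chi/n$. Let $\tilde\rho_n$ minimize $J_{c_n}$ on $K_0$, and put $\beta_n=\int\chi(\rho_0-\tilde\rho_n)$. The numbers $\beta_n$ are bounded, and
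$$
J_h(\rho_0)\le J_h(\tilde\rho_n)\le J_h(\rho_0)+\beta_n/n .
$$
By the second inequality, every weak limit point of $(\tilde\rho_n)$ belongs to $O$. Hence $\beta_n\to0$ by (i). By the first inequality, $J_{c_n}(\rho_0)-J_{c_n}(\tilde\rho_n)\le\beta_n/n$.

Apply \eqref{gap} with $c=c_n$ and $\kappa=n^{-2}$. We obtain $s_n\in\cS$ such that the functions $q_n=n(h-s_n)+\chi$ satisfy
$$
\int\bigl[q_n^+\rho_0+q_n^-(1-\rho_0)\bigr]\le\beta_n+1/n\to0 .
$$
Consequently, in measure,
\begin{equation}\label{conv}
q_n^+\to0\ \text{ on }W,\qquad q_n^-\to0\ \text{ on }Z,\qquad q_n=n(h-s_n)\to0\ \text{ on }F.
\end{equation}

\emph{Step 4. Exact equality on $F$.}
Let
$$
E_n=\bigl(W\cap\{q_n\ge1/2\}\bigr)\cup\bigl(Z\cap\{q_n\le-1/2\}\bigr).
$$
By \eqref{conv} we can fix $n$ such that
$$
\gamma(E_n)<\varepsilon/3,\qquad \int_F\min(1,4n|h-s_n|)<\varepsilon/3 .
$$
On $F$ the function $h-s_n$ is the limit in measure of $s_m-s_n\in\cS$ as $m\to\infty$. Proposition \ref{prop_lusin} with $\tau=\gamma|_F$ and $\delta=1/(4n)$ yields $r\in\cS$ such that $|r|\le1/(2n)$ on all of $X\times Y$ and
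$$
\gamma(F\cap\{h-s_n\ne r\})<2\varepsilon/3.
$$
Put $s=s_n+r$ and $E=E_n\cup(F\cap\{h\ne s\})$. Then $\gamma(E)<\varepsilon$. On $W\setminus E$ we have $h-s=(q_n-1)/n-r<0$, and on $Z\setminus E$ we have $h-s=(q_n+1)/n-r>0$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_unique}]
If 1) holds, then $D_\gamma(h)=0$, because $\gamma\ll\eta$. So $\gamma(F)=0$ in Theorem \ref{th_structure}, and $I_W\cdot\gamma$ is the only optimal plan.

Suppose that 1) fails, so that $h=s\in\cS$ on a set $A$ with $\eta(A)>0$. Let $\mu,\nu$ be the marginals of $\sigma=\eta|_A/\eta(A)$, and let $\Phi=2I_A/\eta(A)$. All plans in \eqref{prob} have the same cost $\int s\,d\sigma$. Thus $\sigma=\gamma/2$ is optimal, and it is not of the form $I_W\cdot\gamma$. If $\eta$ has no extreme part, take a nonzero balanced $\theta$ with $|\theta|\le I_A$. Then $(1+\theta)\cdot\sigma$ is a second optimal plan.
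\end{proof}

\begin{remark}
The set $E$ cannot be taken null, even if $\gamma$ is Lebesgue measure on $[0,1]^2$ and unbounded measurable potentials are allowed. Let $W=\{x>y\}$ and $h=I_W$. The measure $I_W\cdot\gamma$ is the only plan with its marginals, since $I_W$ is the only maximizer of $\int(x-y)\rho\,d\gamma$ on $K$. Suppose that $u+v>1$ a.e.\ on $W$ and $u+v<0$ a.e.\ outside $W$. Taking $y$ between $x$ and $x'$, we get $u(x')-u(x)>1$ for a.e.\ pair $x<x'$. This is impossible, because some set $\{k\le u<k+1\}$ has positive measure.
\end{remark}

The number $D_\gamma(h)$ measures how far uniqueness can fail. Diameters below are taken in the total variation norm $\|\rho\cdot\gamma\|=\int|\rho|\,d\gamma$.

\begin{theorem}{\rm (Size of the set of solutions)}\label{th_diam}
For every admissible pair we have $\diam\Opt(\mu,\nu)\le D_\gamma(h)$. If $\eta$ has no extreme part, then
$$
\sup_{(\mu,\nu)}\diam\Opt(\mu,\nu)=D_\gamma(h),
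$$
where the supremum is taken over admissible pairs of arbitrary mass.
\end{theorem}

\begin{proof}
By Theorem \ref{th_structure}, the diameter is at most $\gamma(F)\le D_\gamma(h)$.

For the converse, fix $s\in\cS$ and put $A=\{h=s\}$ and $\rho_0=I_{\{h<s\}}+\frac12I_A$. The plan $\rho_0\cdot\gamma$ has finite cost. Let $\mu,\nu$ be its marginals. For any plan $\rho\cdot\gamma$ in \eqref{prob},
$$
I_h(\rho\cdot\gamma)-I_h(\rho_0\cdot\gamma)=\int(h-s)(\rho-\rho_0)\,d\gamma=\int|h-s|\,|\rho-\rho_0|\,d\gamma .
$$
So the optimal plans are those with $\rho=\rho_0$ a.e.\ outside $A$.

By the Krein--Milman theorem, $\Opt(\mu,\nu)$ has an extreme point $\rho_1\cdot\gamma$. Suppose that $A'=A\cap\{\delta<\rho_1<1-\delta,\ \Phi>\delta\}$ has positive measure for some $\delta>0$. Take a nonzero balanced $\theta$ with $|\theta|\le I_{A'}$. Both measures $\rho_1\cdot\gamma\pm\delta^2\theta\cdot\eta$ are optimal plans, which contradicts extremality. Hence $\rho_1\in\{0,1\}$ $\gamma$-a.e. The plan $(2\rho_0-\rho_1)\cdot\gamma$ is also optimal, and its distance from $\rho_1\cdot\gamma$ is $\gamma(A)$.
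\end{proof}

We now turn to the description of the set $W$. The sufficiency part below uses decomposition into connected components and truncation of potentials, as was done for the classical problem in \cite{BGMS} and \cite{ST}.

\begin{theorem}{\rm (Optimal sets)}\label{th_W}
Let $\eta\ll\eta_1\otimes\eta_2$ for some probability measures $\eta_1,\eta_2$, let $h$ be non-degenerate with respect to $\eta$, and let $W$ be a measurable set with $\int_Wh\,d\gamma<\infty$. Then $I_W\cdot\gamma$ is optimal for its own marginals if and only if
$$
\inf_{s\in\cS}\gamma\bigl(W\,\triangle\,\{h<s\}\bigr)=0 .
$$
\end{theorem}

\begin{proof}
Necessity follows from Theorem \ref{th_structure}. For sufficiency, let $\rho\cdot\gamma$ be another plan of finite cost with the same marginals. Put
$$
\tau_+=\rho(1-I_W)\cdot\gamma,\qquad \tau_-=(1-\rho)I_W\cdot\gamma .
$$
These measures have the same marginals $m_1,m_2$, and $h$ is integrable with respect to both. Being absolutely continuous with respect to a product measure, they are absolutely continuous with respect to $m_1\otimes m_2$. We must show that $\int h\,d\tau_-\le\int h\,d\tau_+$. By the Borel--Cantelli lemma there are $a_n(x)-b_n(y)\in\cS$ such that
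\begin{equation}\label{event}
\begin{aligned}
a_n(x)&\le b_n(y)+h(x,y)\ \text{ for all large } n,\quad\tau_+\text{-a.e.},\\
a_n(x)&\ge b_n(y)+h(x,y)\ \text{ for all large } n,\quad\tau_-\text{-a.e.}
\end{aligned}
\end{equation}

Call a pair $(A,B)\in\mathcal A\times\mathcal B$ a \emph{block} if $I_A(x)=I_B(y)$ a.e.\ for both $\tau_+$ and $\tau_-$. It suffices that $I_A\le I_B$ $\tau_+$-a.e.\ and $I_A\ge I_B$ $\tau_-$-a.e., since then $m_1(A)=m_2(B)$. Blocks form a $\sigma$-algebra on $X\sqcup Y$, with the measure $m_1(A)=m_2(B)$.

This measure is purely atomic. Otherwise some block of measure $t>0$ could be split, for each $n$, into $n$ blocks $(A_i,B_i)$ of equal measure. The set $\bigcup_iA_i\times B_i$ would have $\tau_+$-measure $t$ and $m_1\otimes m_2$-measure $t^2/n$, contrary to absolute continuity. Treating each atom separately, we may assume that $\tau_\pm\ne0$ and that every block has zero or full measure.

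By Fubini's theorem there is $x_0$ such that each line of \eqref{event} holds at $(x_0,y)$ for a set of $y$ of positive $m_2$-measure. Subtract $a_n(x_0)$ from $a_n$ and $b_n$, and put $a=\liminf a_n$, $b=\liminf b_n$. Then $a\le b+h$ $\tau_+$-a.e.\ and $a\ge b+h$ $\tau_-$-a.e. Therefore
$$
(\{a=+\infty\},\{b=+\infty\})\quad\text{and}\quad(\{a>-\infty\},\{b>-\infty\})
$$
are blocks. By the choice of $x_0$, the first is not of full measure and the second is not null. So $a$ and $b$ are finite a.e.

Let $s^M\in\cS$ be the difference of the truncations of $a$ and $b$ to $[-M,M]$. It lies between $0$ and $a-b$ and tends to $a-b$. In particular, $s^M\le h^+$ $\tau_+$-a.e.\ and $s^M\ge-h^-$ $\tau_-$-a.e. Since $\int s^Md\tau_-=\int s^Md\tau_+$, Fatou's lemma gives
$$
\int h\,d\tau_-\le\liminf_{M\to\infty}\int s^Md\tau_-\le\limsup_{M\to\infty}\int s^Md\tau_+\le\int h\,d\tau_+ ,
$$
as required.
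\end{proof}

\section{Non-degeneracy of a cost function for an arbitrary reference measure}

For a finite nonnegative measure $\tau$ on $X\times Y$, a measurable real function $g$ and $\delta>0$, put
$$
N_\delta(g)=\int\min(1,|g|/\delta)\,d\tau .
$$
This quantity is subadditive in $g$ and nonincreasing in $\delta$. For fixed $\delta$, we have $N_\delta(g_n)\to0$ if and only if $g_n\to0$ in measure.

\begin{proposition}\label{prop_round}
Suppose that $s-g\in\delta\mathbb Z$ $\tau$-a.e.\ for some $s\in\cS$. Then there are measurable functions $a\colon X\to[0,\delta)$ and $b\colon Y\to[0,\delta)$ such that
$$
\tau\bigl(\{(x,y):g(x,y)\ne a(x)-b(y)\}\bigr)\le N_\delta(g).
$$
\end{proposition}

\begin{proof}
Write $s=u(x)+v(y)$. For $t\in[0,\delta)$ let $a_t(x)$ and $b_t(y)$ be the remainders in $[0,\delta)$ of $t+u(x)$ and $t-v(y)$ modulo $\delta$. Fix a point $(x,y)$ where $s-g\in\delta\mathbb Z$. There $a_t\equiv b_t+g$ modulo $\delta$, so $a_t=b_t+g$ if and only if $b_t+g\in[0,\delta)$. If $t$ is uniformly distributed on $[0,\delta)$, then so is $b_t(y)$, and the equality fails with probability $\min(1,|g(x,y)|/\delta)$. By Fubini's theorem, the mean over $t$ of $\tau(g\ne a_t-b_t)$ equals $N_\delta(g)$. Some $t$ gives at most the mean.
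\end{proof}

\begin{proposition}\label{prop_lusin}
Let $g$ be a limit in $\tau$-measure of functions from $\cS$. Then for all $\delta,\varepsilon>0$ there is $s\in\cS$ such that $|s|\le2\delta$ everywhere and
$$
\tau(g\ne s)\le N_\delta(g)+\varepsilon .
$$
In particular, $g$ agrees with a function from $\cS$ outside a set of arbitrarily small measure.
\end{proposition}

\begin{proof}
For $n\ge0$ let $\delta_n=2^{-n}\delta$, and choose $s_n\in\cS$ with $N_{\delta_{n+1}}(g-s_n)\le2^{-n-2}\varepsilon$. Then $\sum_nN_\delta(g-s_n)<\infty$, so $s_n\to g$ a.e. Put $g_0=s_0$ and $g_n=s_n-s_{n-1}$ for $n\ge1$. We have $g=\sum_ng_n$ a.e., and
$$
\sum_{n\ge0}N_{\delta_n}(g_n)\le N_\delta(g)+2\sum_{n\ge0}N_{\delta_{n+1}}(g-s_n)\le N_\delta(g)+\varepsilon .
$$
Since $g_n\in\cS$, Proposition \ref{prop_round} gives functions $a_n,b_n$ with values in $[0,\delta_n)$ and $\tau(g_n\ne a_n-b_n)\le N_{\delta_n}(g_n)$. The series $a=\sum_na_n$ and $b=\sum_nb_n$ converge everywhere and take values in $[0,2\delta]$. The function $s=a(x)-b(y)$ has the required properties. The last assertion follows because $N_\delta(g)\to0$ as $\delta\to\infty$.
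\end{proof}

Next we determine which measures admit non-degenerate costs. For countably generated $\sigma$-algebras, a single cost serves for all of them.

\begin{proposition}\label{prop_universal}
If some measurable real function is non-degenerate with respect to $\eta$, then $\eta$ has no extreme part. Conversely, if $\mathcal A$ and $\mathcal B$ are countably generated, then there is a bounded measurable function $h_*$ which is non-degenerate with respect to every probability measure on $X\times Y$ that has no extreme part.
\end{proposition}

\begin{proof}
Suppose that $\eta(A)>0$ and that no nonzero balanced function vanishes outside $A$. By the Hahn--Banach theorem, $\cS$ is dense in $L^1(\eta|_A)$; this is the criterion of Douglas \cite{Do} and Lindenstrauss \cite{L}. Hence every measurable real function is a limit in measure on $A$ of functions from $\cS$. By Proposition \ref{prop_lusin} it is degenerate.

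For the converse, take a countable algebra generating $\mathcal A\otimes\mathcal B$, and list its elements as $B_1,B_2,\dots$, each infinitely often. Put
$$
g_k=\sum_{j\ge k}2^{-j^2}I_{B_j},\qquad h_*=g_1,\qquad \delta_k=2^{-(k-1)^2}.
$$
Suppose that $h_*=s\in\cS$ on a set $A$ with $\eta(A)>0$. On $A$ we have $s-g_k\in\delta_k\mathbb Z$ and $0\le g_k/\delta_k\le4^{1-k}$. By Proposition \ref{prop_round} there are $s_k\in\cS$ with $\eta(A\cap\{g_k\ne s_k\})\le4^{1-k}$. For large $m$, the set $A'$ of points of $A$ at which $g_k=s_k$ for all $k\ge m$ has positive measure. On $A'$,
$$
|2^{k^2}s_k-I_{B_k}|\le4^{-k},\qquad k\ge m .
$$
Thus the indicator of each set in the algebra is a uniform limit on $A'$ of functions from $\cS$. A balanced function vanishing outside $A'$ has zero integral over all these sets, so it is zero. Hence $\eta$ has an extreme part.
\end{proof}

A product of non-atomic measures has no extreme part. Indeed, take bounded functions $f$ on $X$ and $g$ on $Y$ with non-atomic distributions. By the Cauchy--Schwarz inequality, a set $A$ contains all four points $(x_i,y_j)$, $i,j\in\{1,2\}$, with probability at least $\eta(A)^4$ when the coordinates are chosen independently. The alternating sum of $f(x)g(y)$ over these points is $(f(x_1)-f(x_2))(g(y_1)-g(y_2))$, which is a.s.\ nonzero. So $f(x)g(y)$ is non-degenerate. We now give examples with singular measures.

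\begin{example}
Let $S\subset\{0,\dots,N-1\}^2$ contain two points in one row and two points in one column. Let $\eta$ be the law of $\sum_{k\ge1}N^{-k}\xi_k$, where the $\xi_k$ are independent and uniform on $S$. This includes the natural measures on the Sierpi\'nski carpet and on the right-angled Sierpi\'nski gasket, and the measure in \cite[Example 3.3]{P}. Every $h\in C^2([0,1]^2)$ with nowhere vanishing $\partial_x\partial_yh$ is non-degenerate, so Theorem \ref{th_unique} applies.

Indeed, let $\eta(A)>0$. We can fix $\xi_1,\dots,\xi_m$ so that the conditional probability of $A$ exceeds $1-|S|^{-2}$. By Fubini's theorem we can then fix all $\xi_k$ with $k>m+2$ so that every choice of $(\xi_{m+1},\xi_{m+2})\in S^2$ gives a point of $A$. Varying $\xi_{m+1}$ in a row and $\xi_{m+2}$ in a column, we get the four vertices of a rectangle. The alternating sum of $h$ over them is the integral of $\partial_x\partial_yh$ over the rectangle, which is not zero.
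\end{example}

The next sufficient condition does not rely on rectangles or longer cycles. For a Borel probability measure $\tau$ on $[0,1)^2$ put
$$
\alpha(\tau)=\sup_{|f|,|g|\le1}\Bigl|\int f(x)g(y)\,d\tau-\int_0^1f\,dx\int_0^1g\,dy\Bigr|,
$$
where $f,g$ are Borel. Let $1=M_0<M_1<\dots$ be integers, each dividing the next. The half-open squares of the grid with mesh $1/M_k$ are said to be of level $k$, and $Q_k(z)$ is the one containing $z$. If $\eta(Q)>0$, let $\eta_Q$ be the normalized restriction of $\eta$ to the square $Q$, rescaled to $[0,1)^2$.

\begin{proposition}\label{prop_suff}
Let $\eta$ be a Borel probability measure on $[0,1)^2$ such that $\alpha(\eta_{Q_k(z)})\to0$ for $\eta$-a.e.\ $z$. Then every $h\in C^2([0,1]^2)$ with $\partial_x\partial_yh\ne0$ $\eta$-a.e.\ is non-degenerate with respect to $\eta$.
\end{proposition}

\begin{proof}
Suppose that $h=s\in\cS$ on a set $A$ with $\eta(A)>0$. By the martingale convergence theorem there is $z$ such that, with $Q_k=Q_k(z)$ and $\tau_k=\eta_{Q_k}$,
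$$
c=\partial_x\partial_yh(z)\ne0,\qquad \alpha(\tau_k)\to0,\qquad \eta(A\cap Q_k)/\eta(Q_k)\to1 .
$$
Let $h_k$ be the function $h|_{Q_k}$ in the rescaled coordinates, and let
$$
G_k(x,y)=c^{-1}M_k^2\bigl(h_k(x,y)-h_k(x,0)-h_k(0,y)+h_k(0,0)\bigr).
$$
Then $G_k\to xy$ uniformly, so $|G_k|\le2$ for large $k$. Also $G_k=a_k(x)-b_k(y)$ outside a set of $\tau_k$-measure $o(1)$, with Borel $a_k,b_k$. We may assume that $0$ is a median of $a_k$ for Lebesgue measure.

The sets $\{a_k\le0\}\times\{b_k>2\}$ and $\{a_k\ge0\}\times\{b_k<-2\}$ lie in the exceptional set. Since $\alpha(\tau_k)\to0$, their Lebesgue measure tends to zero. Hence the Lebesgue measure of $[0,1)\times\{|b_k|>2\}$ tends to zero, and so does its $\tau_k$-measure. Thus $|a_k|,|b_k|\le4$ outside a set of $\tau_k$-measure $o(1)$. After truncating $a_k$ and $b_k$ to $[-4,4]$ we obtain
$$
\int\bigl(xy-a_k(x)+b_k(y)\bigr)\bigl(x-\tfrac12\bigr)\bigl(y-\tfrac12\bigr)\,d\tau_k\to0 .
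$$
The integrand is a sum of three products of uniformly bounded functions of one variable. So the integral differs by $O(\alpha(\tau_k))$ from the corresponding Lebesgue integral, which equals $1/144$. This is a contradiction.
\end{proof}

A \emph{cycle} is a set of points $(x_j,y_j),(x_{j+1},y_j)$, $j=1,\dots,r$, where $r\ge2$, $x_{r+1}=x_1$, the points $x_1,\dots,x_r$ are distinct, and so are $y_1,\dots,y_r$. A set without cycles is the edge set of a forest on $X\sqcup Y$. Choosing a root in each tree, one writes any function on such a set as $u(x)+v(y)$ with possibly non-measurable $u,v$ (cf.\ \cite[Proposition 3.1]{P}). For product measures, allowing such $u,v$ does not change the notion of non-degeneracy \cite[Proposition 3.2]{P}. In general it does.

\begin{example}\label{ex_acyclic}
\emph{There is a probability measure $\eta$ on $[0,1)^2$ with Lebesgue marginals which satisfies the hypothesis of Proposition \ref{prop_suff} and is concentrated on a Borel set $\Gamma$ without cycles.} So the cost $(x-y)^2$ has a unique optimal plan for every $\Phi$ and every admissible pair, although it is a sum of two non-measurable functions on a set of full measure. The construction uses the fact, going back to Erd\H{o}s \cite{E}, that sparse random graphs have evenly spread edges and few short cycles.

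\emph{Construction.} Let $\mathcal E_0=\{[0,1)^2\}$. Suppose that a family $\mathcal E_{k-1}$ of $m$ squares of level $k-1$ has been chosen. Put $d=4^{k+2}$. For a large $n$ and each $Q\in\mathcal E_{k-1}$ we choose permutations $\pi_{Q,1},\dots,\pi_{Q,d}$ of $[n]=\{0,\dots,n-1\}$. Let $p_Q$ be the law of $(i,\pi_{Q,l}(i))$ for independent uniform $i$ and $l$. Let $G$ be the bipartite multigraph on $[n]\sqcup[n]$ with an edge labelled $(Q,l,i)$ from $i$ to $\pi_{Q,l}(i)$. We require the following.
\begin{itemize}
\item[(a)] $\bigl|p_Q(I\times J)-|I||J|/n^2\bigr|\le2^{-k-2}$ for all $Q$ and all $I,J\subset[n]$.
\item[(b)] At most $2^{-k}n$ left vertices of $G$ are \emph{bad}, that is, lie on graph cycles of length at most $2k$. A double edge counts as a cycle of length $2$.
\end{itemize}

Independent uniform permutations satisfy both conditions with probability tending to $1$ as $n\to\infty$. For (a), the variable $\xi=|\pi_{Q,l}(I)\cap J|$ is hypergeometric with sample size at most $n$. So $\mathbb Ee^{t(\xi-\mathbb E\xi)}\le e^{t^2n/8}$ for all real $t$, by Hoeffding's inequality \cite{H}. Hence (a) fails for given $Q,I,J$ with probability at most $2\exp(-2\cdot4^{-k-2}dn)=2e^{-2n}$, and there are only $m4^n$ such triples. For (b), the expected number of cycles of length $2j\le2k$ is at most $(nmd)^{2j}(n-2k)^{-2j}$. This is bounded as $n\to\infty$, and Markov's inequality applies.

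Fix such permutations and put $M_k=nM_{k-1}$. Distribute the mass of each $Q\in\mathcal E_{k-1}$ among its $n^2$ subsquares according to $p_Q$, and let $\mathcal E_k$ consist of the subsquares of positive mass. The position $(i,j)$ of a subsquare in $Q$ gives the $k$th digits of $x$ and $y$. This defines a law of digit sequences, and hence $\eta$. Each $p_Q$ has uniform marginals, so $\eta$ and all $\eta_Q$ have Lebesgue marginals.

\emph{The hypothesis of Proposition \ref{prop_suff}.} By (a),
$$
\Bigl|\sum_{i,j}\bigl(p_Q(i,j)-n^{-2}\bigr)f(i)g(j)\Bigr|\le2^{-k}
$$
for functions $f,g$ with values $\pm1$, and by convexity for all $|f|,|g|\le1$. Let $\eta^{(l)}$ be uniform on each square of level $l$ and give it the same mass as $\eta$. For continuous $f,g$ on $[0,1]$ bounded by $1$ in absolute value, apply the last estimate to their averages over the intervals of level $l$. We get
$$
\Bigl|\int_Rf(x)g(y)\,d\bigl(\eta^{(l)}-\eta^{(l-1)}\bigr)\Bigr|\le2^{-l}\eta(R),\qquad R\in\mathcal E_{l-1}.
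$$
For $Q\in\mathcal E_k$, sum over $R\subset Q$ and $l>k$. Then pass to Borel $f,g$ by approximation in $L^1[0,1]$, using that the marginals of $\eta_Q$ are Lebesgue. This gives $\alpha(\eta_Q)\le2^{-k}$.

\emph{Absence of cycles.} Let $\Gamma$ consist of the points $(x,y)$ which lie in a square of $\mathcal E_k$ for every $k$, and for which the $k$th digit of $x$ is bad for only finitely many $k$. By (b) and the Borel--Cantelli lemma, $\eta(\Gamma)=1$. Suppose that $\Gamma$ contains a cycle of $2r$ points. Take $k\ge r$ so large that these points lie in distinct squares of level $k-1$ and no $x_j$ has a bad $k$th digit. Each point determines an edge of $G$ which joins its two $k$th digits and whose label contains its square of level $k-1$. These $2r$ edges are distinct and form a closed walk. So they contain a graph cycle of length at most $2k$, and the $k$th digit of some $x_j$ is bad. This is a contradiction.
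\end{example}

Finally, we show that Theorem \ref{th_unique} does not extend to three marginals. The rigidity argument is a version of the linearity test of Blum, Luby and Rubinfeld \cite{BLR}.

\begin{example}\label{ex_three}
\emph{There are a compact metrizable space $X$, a probability measure $\eta$ on $X^3$ with non-atomic marginals, and a continuous cost $h$ with the following properties. For all Borel real functions $u,v,w$,
$$
\eta\bigl(h(x,y,z)=u(x)+v(y)+w(z)\bigr)=0 .
$$
Nevertheless, the problem with $\Phi=2$ and the three marginals of $\eta$ has more than one optimal plan.}

For $k\ge1$ let $n=4^k$ and $X_k=\{1,\dots,2n+1\}$. Let $\tau_k$ be the law on $X_k^3$ of $(i,j,i+j+e)$, where $i,j\in\{1,\dots,n\}$ and $e\in\{0,1\}$ are independent and uniform. Put
$$
X=\prod_kX_k,\qquad \eta=\bigotimes_k\tau_k,\qquad h(x,y,z)=\sum_k2^{-k}I(z_k=x_k+y_k+1).
$$
On the support of $\eta$ we have $h=\sum_k2^{-k}(z_k-x_k-y_k)$, and this series converges uniformly there. Hence all plans $\sigma\le2\eta$ with the marginals of $\eta$ have the same cost. Two such plans are $\eta$ and $(1+\theta)\cdot\eta$, where
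$$
\theta=(-1)^{z_1-x_1-y_1}\sign(x_1-y_1).
$$
Indeed, the first two marginals of $\theta\cdot\eta$ vanish by summation over $e$, and the third by the symmetry between $x_1$ and $y_1$.

Suppose that $h=u+v+w$ on a set $A$ with $\eta(A)>0$. Shrinking $A$, we may assume that $|u|\le L$. Let $\varepsilon=1/32$. There is a cylinder on which the conditional measure of $A$ exceeds $1-\varepsilon$. So for every large $k$ we can fix all triples of coordinates except the $k$th in such a way that the section of $A$ has $\tau_k$-measure greater than $1-\varepsilon$. Multiply the identity by $2^k$ and absorb a constant into $w$. We obtain functions $U_1,U_2,U_3$, extended by zero to $\mathbb Z$, such that $|U_1|\le2^kL$ and the equality
$$
R(i,j,e):\qquad e=U_1(i)+U_2(j)+U_3(i+j+e)
$$
holds with probability greater than $1-\varepsilon$. For each fixed $e$ it fails with probability at most $2\varepsilon$.

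Let $T=\varepsilon n$ and let $t\in\{1,\dots,T\}$. A shift of $i$ or $j$ by $t$ changes probabilities by at most $\varepsilon$. So $R(i+t,j,0)$ and $R(i,j+t,0)$ hold together with probability at least $1-6\varepsilon$, and they imply
$$
U_1(i+t)-U_1(i)=U_2(j+t)-U_2(j).
$$
Fixing a suitable $j$, we find a number $\varphi(t)$ such that $U_1(i+t)-U_1(i)=\varphi(t)$ with probability at least $1-6\varepsilon$. For $t<T$, this equality, the same equality for $t+1$, and $U_1(i+t+1)-U_1(i+t)=\varphi(1)$ hold together with probability at least $1-19\varepsilon>0$. Hence $\varphi(t+1)=\varphi(t)+\varphi(1)$.

Similarly, $R(i+1,j,0)$ and $R(i,j,1)$ hold together with probability at least $1-5\varepsilon$, and they imply $U_1(i+1)-U_1(i)=-1$. Thus $\varphi(1)=-1$ and $\varphi(T)=-T$. We arrive at
$$
4^k/32=T\le2\sup|U_1|\le2^{k+1}L,
$$
which is false for large $k$.
\end{example}

\begin{remark}
For any finite number of marginals and any $\eta$, uniqueness and the form $I_W\Phi\cdot\eta$ do hold under a stronger hypothesis: $h$ agrees with no sum $\sum_iu_i(x_i)$ of \emph{arbitrary} functions on a measurable set of positive measure. Indeed, Steps 1--3 of the proof of Theorem \ref{th_structure} do not depend on the number of factors. If $\gamma(F)>0$, they show that $h$ is a pointwise limit of sums on a set $A$ with $\eta(A)>0$. Such a limit is itself a sum (cf.\ \cite{BL}). To see this, consider the vectors $e(x)=\sum_ie_{x_i}$, $x\in A$, in the vector space with a basis indexed by $\bigsqcup_iX_i$. Every finite linear relation between them holds for the values of each sum, and hence for the values of $h$. So $e(x)\mapsto h(x)$ extends to a linear functional $\ell$, and one can take $u_i(x_i)=\ell(e_{x_i})$.
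\end{remark}

\end{document}
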